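\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\median}{\mathsf{median}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs for Frequency Estimation under Zipfian Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min and Count-Sketch estimate the frequencies of $n$ items in a stream from $k$ rows of $B$
counters. For the Zipfian frequencies $f_i=1/i$ and $k>1$, Aamand, Indyk and Vakilian proved that
the expected error of Count-Min is $\Theta(\log(n/B)/B)$, and they determined that of Count-Sketch
up to a factor of $\log k$. Their proofs combine several tail estimates for the noise in a counter.

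We give simpler, self-contained proofs of both theorems. For Count-Min no tail estimate is needed.
The upper bound comes from $\min(x,y)\le\sqrt{xy}$ and the lower bound from a telescoping product.
For Count-Sketch, both bounds come from one characteristic function.

The simpler proofs also give more. The Count-Min upper bound holds with $2$-independent hashing,
and the expected error of Count-Sketch is $\Theta(1/(B\sqrt k))$, with no logarithmic gap.
\end{abstract}

\section{Introduction}

A frequency estimation algorithm reads a stream of items and keeps a small summary from which the
number of occurrences $f_i$ of any item $i$ can be approximated. Count-Min (CM)~\cite{CM05} and
Count-Sketch (CS)~\cite{CCFC02} do this by hashing the items to $B$ counters in each of $k$
independent rows. Each row gives an estimate of $f_i$ that is distorted by the items colliding with
$i$, and the final estimate $\tilde f_i$ is the minimum or the median over the rows.

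Hsu, Indyk, Katabi and Vakilian~\cite{HIKV19} proposed to equip these sketches with a learned
predictor of the heavy items. To measure what the predictor gains, one has to know the expected
error of the plain sketches, and the usual benchmark is the Zipfian input $f_i=1/i$. For one row
this is a short calculation. The harder case $k>1$ is the main contribution of Aamand, Indyk and
Vakilian~\cite{AIV19}. Their main theorem on CM~\cite[Theorem~3.1]{AIV19} is tight in all
parameters, and its companion for CS~\cite[Theorem~4.4]{AIV19} is tight up to a factor of $\log k$.

\subsection{Our results}

We reprove both theorems in their full range of parameters (see Table~\ref{tbl}).
\begin{itemize}
\item For CM, we obtain the bound $\Theta(\log(n/B)/B)$ from two direct computations. They also
lower the independence needed for the upper bound from $O(\log B)$ to $2$, and they identify the
leading constant as $n/B\to\infty$.
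\item For CS, we obtain the bound $\Theta(1/(B\sqrt k))$. This removes both the factor $\log k$ and
the hypothesis $k\le B$ of~\cite{AIV19}. We know of no earlier proof of the matching lower bound.
\end{itemize}
The other results of~\cite{AIV19}, which concern a single row, learned sketches and other Zipf
exponents, are not treated here.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ll}
\toprule
 & \cite{AIV19} & This paper\\
\midrule
\textsf{\textbf{CM}}, $k\ge2$
 & $\Theta\big(\frac{\log(n/B)}{B}\big)$
 & the same, and $(1+o(1))\frac{\ln(n/B)}{B}$ as $\frac nB\to\infty$\\
\textsf{\textbf{CS}}, odd $k\ge3$
 & $\Omega\big(\frac1{B\sqrt k\log k}\big)$ and $O\big(\frac1{B\sqrt k}\big)$ for $B\ge k$
 & $\Theta\big(\frac1{B\sqrt k}\big)$ for $B\ge2$\\
\bottomrule
\end{tabular}
\caption{Expected error for any fixed item, with $k$ rows of $B$ counters and $n\ge kB$ items.}
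\label{tbl}
\end{table}

\subsection{Related work}

Aamand, Chen, Nguyen, Silwal and Vakilian~\cite{ACNSV23} design sketches that improve on CM and CS
for Zipfian input, and Schmierer and Bercea~\cite{SB26} refine the analysis of one of them. The
appendices of~\cite{ACNSV23} also analyze the two plain sketches, using the argument
of~\cite{AIV19} for CM.

Two papers are close to ours in method. Larsen, Pagh and T\v{e}tek~\cite{LPT21} bound a moment of a
median of independent estimates by a power of a lower integer moment of one estimate. Our upper
bound for CM applies that principle to a minimum, with the moment of order $1/2$. (Geometric means
and fractional moments are also a familiar way to handle heavy tails in stable
sketches~\cite{Li09}.) Minton and Price~\cite{MP14} observed that the noise in a CS counter has a
nonnegative Fourier transform and deduced that it is often close to zero. Their result is quoted
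in~\cite{AIV19}. We use their idea directly and include all the details.

\subsection{Our techniques}

\subparagraph*{Count-Min.}
The upper bound in~\cite{AIV19} proves a tail estimate for the $B$ heaviest items by a union bound
over sets of colliding items. It then optimizes a threshold, integrates the estimate, and adds the
light items in the best row. We keep only the division into heavy and light items. If $Z$ is the
noise in one row, the minimum of two rows has expectation at most $\E[\sqrt Z]^2$. Under the square
root the heavy items contribute $\sum_{j\le B}j^{-1/2}$ instead of a harmonic sum, and the unwanted
factor $\log B$ never appears.

The lower bound in~\cite{AIV19} applies Bennett's inequality to the light items in every row. We
use the textbook bound on an expected minimum through the Laplace transform
(see~\cite[Section~2.5]{BLM13}). For Zipfian weights this transform is dominated by a product that
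telescopes.

\subparagraph*{Count-Sketch.}
The upper bound in~\cite{AIV19} uses the CM tail estimate, the lemma of Minton and Price, and the
inequalities of Bennett and Hoeffding. The lower bound uses a spacing argument, a Chernoff bound and
Stirling's formula. We replace these by one lemma and one identity. The lemma says that the noise
in a row, multiplied by $B$, lies in $[-t,t]$ about as often as a Cauchy variable does, as the
series representation of stable laws~\cite{LWZ81} would suggest. Its two halves use the same
Fourier pair, in one direction as in~\cite{MP14} and in the other as in Esseen's concentration
inequality~\cite{Ess66}. The identity is the classical reduction of a sample median to the median
of uniform variables, whose density is explicit.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:cm} treats Count-Min and
Section~\ref{sec:cs} treats Count-Sketch. Neither depends on the other or on any result cited above.

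\section{Preliminaries}\label{sec:prelim}

The items are $[n]=\{1,\dots,n\}$, and item $j$ has frequency $f_j=1/j$. We write $[E]$ for the
indicator of an event $E$. The functions $h_1,\dots,h_k:[n]\to[B]$ and
$s_1,\dots,s_k:[n]\to\{-1,1\}$ are independent and truly random. All constants in asymptotic
notation are absolute.

Fix the queried item $i$. For $j\ne i$ put $\eta_{\ell j}=[h_\ell(j)=h_\ell(i)]$ and
$\sigma_{\ell j}=s_\ell(i)s_\ell(j)$. Conditioning on the hash values of $i$ shows that all these
variables are independent, that $\Pr[\eta_{\ell j}=1]=1/B$, and that $\sigma_{\ell j}$ is a uniform
sign.

\subparagraph*{Count-Min.}
The estimate is $\tilde f_i=\min_{\ell\in[k]}\sum_{j\in[n]}[h_\ell(j)=h_\ell(i)]f_j$. Hence
\begin{equation}\label{eq:cm}
|\tilde f_i-f_i|=\min_{\ell\in[k]}Z_\ell,
\qquad\text{where } Z_\ell=\sum_{j\ne i}\frac{\eta_{\ell j}}{j}.
\end{equation}

\subparagraph*{Count-Sketch.}
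For odd $k$ the estimate is
$\tilde f_i=\median_{\ell\in[k]}s_\ell(i)\sum_{j\in[n]}[h_\ell(j)=h_\ell(i)]s_\ell(j)f_j$.
Hence\footnote{The statement of~\cite[Theorem~4.4]{AIV19} writes the sign of $i$ outside the
median. The estimator above is the one defined in Section~2 of that paper and analyzed in its
proof.}
\begin{equation}\label{eq:cs}
\tilde f_i-f_i=\frac1B\median_{\ell\in[k]}X_\ell,
\qquad\text{where } X_\ell=B\sum_{j\ne i}\frac{\eta_{\ell j}\sigma_{\ell j}}{j}.
\end{equation}

\subparagraph*{Estimation Error.}
We bound $\E[|\tilde f_i-f_i|]$ uniformly in $i$. Averaging over $i$ gives the same bounds when the
query is drawn from any fixed distribution, such as the frequency-weighted one
of~\cite{HIKV19,AIV19}.

\section{A Short Analysis of Count-Min with Zipfians}\label{sec:cm}

\begin{theorem}[{\cite[Theorem~3.1]{AIV19}}]\label{thm:cm}
Let $k\ge2$, $B\ge1$ and $n\ge kB$. For every $i\in[n]$, the Count-Min estimate satisfies
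\[
\E[|\tilde f_i-f_i|]=\Theta\left(\frac{\log(n/B)}{B}\right).
\]
\end{theorem}

\begin{proof}
Write $r=n/B$, so that $r\ge k\ge2$.

\paragraph{Upper bound.}
Since the square root is subadditive and concave,
\[
\E\big[\sqrt{Z_1}\big]
\le\sum_{j\le B,\ j\ne i}\frac{\E[\eta_{1j}]}{\sqrt j}
 +\Bigg(\sum_{j>B,\ j\ne i}\frac{\E[\eta_{1j}]}{j}\Bigg)^{1/2}
\le\frac{2+\sqrt{\ln r}}{\sqrt B}.
\]
By~\eqref{eq:cm} the error is at most $\sqrt{Z_1Z_2}$. The two rows are independent and
identically distributed, so
\begin{equation}\label{eq:cmupper}
\E[|\tilde f_i-f_i|]\le\E\big[\sqrt{Z_1}\big]^2\le\frac{(2+\sqrt{\ln r})^2}{B}
=O\left(\frac{\log r}{B}\right).
\end{equation}

\paragraph{Lower bound.}
Let $c\ge1$. The inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, followed by Bernoulli's inequality,
gives
\[
\E\big[e^{-cB\eta_{\ell j}/j}\big]=1-\frac{1-e^{-cB/j}}{B}
\le1-\frac{c}{j+cB}\le\left(\frac{j-1+cB}{j+cB}\right)^{c}.
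\]
The right side increases with $j$, so its product over $j\ne i$ is largest when $i=1$, and then it
telescopes:
\[
\E\big[e^{-cBZ_\ell}\big]\le\left(\frac{1+cB}{n+cB}\right)^c\le\left(\frac{1+c}{r+c}\right)^c.
\]
By Jensen's inequality,
$e^{-cB\,\E[\min_\ell Z_\ell]}\le\E[\max_\ell e^{-cBZ_\ell}]\le k\,\E[e^{-cBZ_1}]$.
Taking logarithms and using $k\le r$, we get
\begin{equation}\label{eq:cmlower}
\E[|\tilde f_i-f_i|]\ge\frac1B\left(\ln\frac{r+c}{1+c}-\frac{\ln r}{c}\right).
\end{equation}
Take $c=4$. The AM--GM inequality gives $(r+2+2)^3\ge108r$, so the right side is
\[
\frac1{4B}\ln\frac{(r+4)^4}{625\,r}\ge\frac1{4B}\ln\frac{108(r+4)}{625}
=\Omega\left(\frac{\log r}{B}\right).
\]
The last step holds for all $r\ge2$ because $108\cdot6>625$.
\end{proof}

\begin{remark}
The proof of~\eqref{eq:cmupper} uses only that the rows are independent and that
$\Pr[h_\ell(j)=h_\ell(i)]\le1/B$ for $j\ne i$. It therefore applies to $2$-independent hash
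functions. For truly random ones, \eqref{eq:cmupper} and~\eqref{eq:cmlower} with $c=\ln r$ show that
the expected error is $(1+o(1))\ln(r)/B$ as $r\to\infty$, uniformly over $2\le k\le r$.
\end{remark}

\section{Tight Bounds for Count-Sketch with Zipfians}\label{sec:cs}

The next theorem implies~\cite[Theorem~4.4]{AIV19}, whose hypotheses include $B\ge k\ge3$.

\begin{theorem}\label{thm:cs}
Let $k\ge3$ be odd, $B\ge2$ and $n\ge kB$. For every $i\in[n]$, the Count-Sketch estimate satisfies
\[
\E[|\tilde f_i-f_i|]=\Theta\left(\frac1{B\sqrt k}\right).
\]
\end{theorem}

We first study a single row. With $X_1$ as in~\eqref{eq:cs}, let $q(t)=\Pr[|X_1|\le t]$.

\begin{lemma}\label{lem:row}
There is an absolute constant $C$ such that, under the hypotheses of Theorem~\ref{thm:cs},
\[
\text{(a)}\quad q(t)\ge\frac{t}{t+C}\quad\text{for } t>0,
\qquad\qquad
\text{(b)}\quad q(t)\le Ct\quad\text{for } t\ge\frac1k.
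\]
\end{lemma}

\begin{proof}
The characteristic function of $X_1$ is the even function
\[
\varphi(u)=\E[\cos(uX_1)]=\prod_{j\ne i}(1-a_j),
\qquad\text{where } a_j=\frac{1-\cos(uB/j)}{B}\in[0,1].
\]
Let $u>0$. Since $1-\cos y\le\min(2,y^2/2)$,
\[
\sum_{j\ne i}a_j\le\frac1B\int_0^\infty\min\left(2,\frac{u^2B^2}{2x^2}\right)dx=2u.
\]
If $u\le k$, then $uB\le n$, so at least $uB/4-2$ items $j\ne i$ lie in $[uB/4,uB/2]$. Each of them
has $a_j\ge1/B$, as the cosine is negative on $[2,4]$. In this case $\sum_{j\ne i}a_j\ge u/4-1$.
From $1-\sum a_j\le\prod(1-a_j)\le e^{-\sum a_j}$ we conclude that
\begin{equation}\label{eq:phi}
\varphi(u)\ge\max(0,1-2|u|)\quad\text{for all } u,
\qquad
\varphi(u)\le e^{1-|u|/4}\quad\text{for } |u|\le k.
\end{equation}

To pass from $\varphi$ to $q$ we use the Jackson kernel. Let $g$ be the convolution of four copies
of the indicator of $[-\frac14,\frac14]$, scaled so that $g(0)=1$. It is even, continuous and
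nonnegative, and it vanishes outside $[-1,1]$. By Fourier inversion,
\[
g(x)=\int_\R\rho(u)\cos(ux)\,du,
\qquad\text{where }
\rho(x)=\frac1{2\pi}\int_{-1}^1g(u)\cos(ux)\,du=\kappa\left(\frac{\sin(x/4)}{x}\right)^4
\]
for some $\kappa>0$. Thus $\rho$ is a probability density and $g\le1$. The absolute constants
$\mu=\int_\R|u|\rho(u)\,du$ and $\beta=\min_{|u|\le1}\rho(u)$ are finite and positive.

For (a), the first bound in~\eqref{eq:phi} gives
\[
q(t)\ge\E[g(X_1/t)]=\int_\R\rho(u)\varphi(u/t)\,du
\ge\int_\R\rho(u)\max\left(0,1-\frac{2|u|}{t}\right)du.
\]
The last integral is at least $1-2\mu/t$ for all $t$, and at least $\beta t/2$ for $t\le2$. So the
ratio $t(1-q(t))/q(t)$ is at most $2/\beta$ for $t\le2$. It is at most $2\mu/\beta$ for $t\ge2$,
because then $q(t)\ge q(2)\ge\beta$. An upper bound of $C$ on this ratio is equivalent to (a).

For (b), exchange the roles of $g$ and $\rho$. If $t\ge1/k$, the second bound in~\eqref{eq:phi}
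gives
\[
\beta q(t)\le\E[\rho(X_1/t)]=\frac1{2\pi}\int_{-1}^1g(u)\varphi(u/t)\,du
\le\frac1{2\pi}\int_\R e^{1-|u|/(4t)}\,du=\frac{4e}{\pi}\,t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Write $k=2m+1$ and $M=\median_\ell X_\ell$. By~\eqref{eq:cs} we must show that
$\E[|M|]=\Theta(1/\sqrt k)$.

Let $V$ be the median of $k$ independent uniform variables $U_1,\dots,U_k$ on $[-1,1]$. For $t>0$,
the symmetry of $X_\ell$ gives $\Pr[X_\ell>t]=(1-q(t))/2=\Pr[U_\ell>q(t)]$. A median exceeds a
threshold exactly when at least $m+1$ of the entries do, and both $M$ and $V$ are symmetric.
Therefore
\begin{equation}\label{eq:median}
\Pr[|M|>t]=\Pr[|V|>q(t)].
\end{equation}
The density of $V$ is proportional to $(1+x)^m(1-x)^m$. So $|V|$ has density $\gamma(1-x^2)^m$ on
$[0,1]$, where
\[
\frac1\gamma=\int_0^1(1-x^2)^m\,dx\ge\int_0^{1/\sqrt m}(1-mx^2)\,dx=\frac{2}{3\sqrt m}.
\]

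\paragraph{Upper bound.}
Combine~\eqref{eq:median} with Lemma~\ref{lem:row}(a), and then use
$\frac1{1-x}\le\frac2{1-x^2}$ on $[0,1)$:
\begin{align*}
\E[|M|]&\le\int_0^\infty\Pr\left[|V|>\frac t{t+C}\right]dt
 =C\,\E\left[\frac{|V|}{1-|V|}\right]\\
&\le C\gamma\int_0^1 2x(1-x^2)^{m-1}\,dx=\frac{C\gamma}{m}\le\frac{3C}{2\sqrt m}.
\end{align*}

\paragraph{Lower bound.}
Suppose that $k\ge9C^2$, and let $t=1/(3C\sqrt k)$. Then $t\ge1/k$, so~\eqref{eq:median} and
Lemma~\ref{lem:row}(b) give
\[
\Pr[|M|\le t]=\Pr[|V|\le q(t)]\le\gamma q(t)\le\tfrac32\sqrt m\cdot Ct\le\tfrac12.
\]
Hence $\E[|M|]\ge t/2=\Omega(1/\sqrt k)$.

For $k<9C^2$ a positive constant lower bound suffices. With probability at least
$1-(1-1/B)^B\ge1/2$, some $j\in[B+1]\setminus\{i\}$ has $\eta_{1j}=1$. Condition on all the
collision indicators and take the least such $j$. Its term in $X_1$ equals $B/j\ge1/2$ with
probability $1/2$. Independently, the other terms have a nonnegative sum with probability at least
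$1/2$. Thus $\Pr[X_1\ge1/2]\ge1/8$. This event occurs in all $k$ rows with probability at least
$8^{-k}$, so $\E[|M|]\ge8^{-k}/2=\Omega(1)$.
\end{proof}

\begin{thebibliography}{ACNSV23}

\bibitem[ACNSV23]{ACNSV23}
Anders Aamand, Justin Y. Chen, Huy L\^e Nguyen, Sandeep Silwal, and Ali Vakilian.
Improved frequency estimation algorithms with and without predictions.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2312.07535.

\bibitem[AIV19]{AIV19}
Anders Aamand, Piotr Indyk, and Ali Vakilian.
(Learned) frequency estimation algorithms under Zipfian distribution.
arXiv:1908.05198, 2019.

\bibitem[BLM13]{BLM13}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[CCFC02]{CCFC02}
Moses Charikar, Kevin Chen, and Martin Farach-Colton.
Finding frequent items in data streams.
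In \emph{International Colloquium on Automata, Languages, and Programming}, pages 693--703, 2002.

\bibitem[CM05]{CM05}
Graham Cormode and S. Muthukrishnan.
An improved data stream summary: the count-min sketch and its applications.
\emph{Journal of Algorithms}, 55(1):58--75, 2005.

\bibitem[Ess66]{Ess66}
Carl-Gustav Esseen.
On the Kolmogorov--Rogozin inequality for the concentration function.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 5:210--216, 1966.

\bibitem[HIKV19]{HIKV19}
Chen-Yu Hsu, Piotr Indyk, Dina Katabi, and Ali Vakilian.
Learning-based frequency estimation algorithms.
In \emph{International Conference on Learning Representations}, 2019.

\bibitem[Li09]{Li09}
Ping Li.
Compressed counting.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2009. arXiv:0802.2305.

\bibitem[LPT21]{LPT21}
Kasper Green Larsen, Rasmus Pagh, and Jakub T\v{e}tek.
CountSketches, feature hashing and the median of three.
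In \emph{International Conference on Machine Learning}, 2021. arXiv:2102.02193.

\bibitem[LWZ81]{LWZ81}
Raoul LePage, Michael Woodroofe, and Joel Zinn.
Convergence to a stable distribution via order statistics.
\emph{Annals of Probability}, 9(4):624--632, 1981.

\bibitem[MP14]{MP14}
Gregory T. Minton and Eric Price.
Improved concentration bounds for Count-Sketch.
In \emph{ACM-SIAM Symposium on Discrete Algorithms}, pages 669--686, 2014.

\bibitem[SB26]{SB26}
Lisa Schmierer and Ioana-Oriana Bercea.
The heavy hitter oracle: enhancing frequency estimation in skewed data streams.
In \emph{Advances in Neural Information Processing Systems}, 2026. arXiv:2611.39793.

\end{thebibliography}
\end{document}
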